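# The Price of Uniform Stability for Learning Real-Valued Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy a learning algorithm must give up in order to be uniformly stable. Every learnable problem is known to have a uniformly stable learner, but the reduction that proves this slows the rate polynomially. The slowdown can be avoided for Euclidean convex problems and for VC classes. We show that in general it cannot. For classes with fat-shattering dimension $O(\delta^{-q})$, $q>1$, the best rate that a proper algorithm can guarantee for both its excess risk and its uniform stability is $\Theta(n^{-1/(q+1)})$ in the worst case. In particular, there is a convex problem with linear losses on which every empirical risk minimizer has excess risk $O(n^{-1/2})$, while uniform stability cannot certify a rate better than $n^{-1/3}$ for any algorithm.

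We also show that the loss disappears under two relaxations. Improper algorithms can be uniformly stable at the Rademacher rate of any class, up to logarithms. Proper algorithms keep the rate $n^{-1/2}$ if the influence of the training examples is measured in mean square, but not if it is measured in any higher moment.

## 1 Introduction

There are two standard ways to prove that a learning algorithm generalizes. One bounds the complexity of the class from which the algorithm chooses its model. The other shows that the algorithm is *uniformly stable*, meaning that no single training example has much effect on the loss at any test point [6]. Stability bounds the excess risk by the sum of an optimization error and a stability parameter. It applies to regularization and to stochastic gradient methods [6, 15], and it can succeed when uniform convergence fails.

Shalev-Shwartz, Shamir, Srebro and Sridharan [19] proved that this method is universal: every learnable problem with a bounded loss has a randomized learner that is uniformly stable and approximately minimizes the empirical risk. Their learner trains on a small random subsample. With the best subsample size, this turns a rate of $n^{-1/2}$ into $n^{-1/3}$.

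In the standard settings, this loss is an artifact of subsampling. Regularization removes it for Euclidean convex Lipschitz problems [19], and Dagan and Feldman [10] removed it, up to logarithms, for every VC class. This leaves a quantitative question that, to our knowledge, has remained open. *Can every rate obtained from uniform convergence also be obtained from uniform stability?*

**Our contribution.** We show that the answer is no, and we find the worst-case loss. Call the *stable rate* of a problem the smallest number that bounds both the excess risk and the uniform stability of some algorithm. Figure 1 summarizes our results.

| | $q\le 1$ | $1<q\le 2$ | $q>2$ |
|---|---|---|---|
| Excess risk, no stability (classical) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/q}$ |
| Stable rate, improper algorithms | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/q}$ |
| Stable rate, proper algorithms | $n^{-1/2}$ | $n^{-1/(q+1)}$ | $n^{-1/(q+1)}$ |

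*Figure 1: Worst-case rates over classes with fat-shattering dimension $O(\delta^{-q})$. The two entries $n^{-1/(q+1)}$ are tight up to constants. Logarithms are suppressed elsewhere.*

The upper bounds come from one multiscale algorithm, which applies to every class of bounded functions. Our main result is the matching lower bound for proper algorithms. It covers randomized algorithms and convex combinations of hypotheses. It therefore applies to the general learning setting of [19] and to stochastic convex optimization, where the output must be a feasible point. For $q\ge2$, it shows that subsampling is an optimal general method for obtaining uniform stability.

In the hard problem, the set of good hypotheses moves slowly as the data change, but no choice of a distribution on that set moves slowly. At any time only a few examples are responsible for the instability. This lets us interpolate between mean-square and uniform stability. For problems learnable at rate $n^{-1/2}$, stability in the $p$th moment has worst-case rate $n^{-p/(3p-2)}$ for every $p\ge2$.

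**Prior work.** Besides [19], the closest work is that of Dwork and Feldman [11] and Dagan and Feldman [10]. The latter show that $\tilde\Theta(d/\alpha^2+d/(\alpha\gamma))$ examples are necessary and sufficient to learn a class of VC dimension $d$ with excess risk $\alpha$ and stability $\gamma$. Their algorithm builds a cover from a subsample and selects from it by the exponential mechanism [17], as in private learning with public data [1]. We repeat this step at every scale, in the manner of the chaining algorithms of online learning [13, 14], and we clip the predictions between scales.

Uniformly stable optimization in non-Euclidean norms is studied in [5, 21], under strong or uniform convexity of a regularizer. Trade-offs between stability and accuracy appear in [9] for iterative convex optimization and in [8] for several estimation problems. Weaker forms of stability are known to hold broadly. Empirical risk minimizers are stable on typical samples under various assumptions [7, 16], and bagging makes any bounded algorithm stable in mean square [20].

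Our lower bound borrows two ideas from coarse geometry. Willett [23] showed that graphs of large girth admit no family of local probability measures that varies slowly in total variation. We need a version in which the variation is detected by a class of bounded VC dimension. To encode the vertices of such a graph as data, we use the $\mathbb Z/2$-homology cover, as Arzhantseva, Guentner and Špakula [4] did to construct coarse embeddings.

## 2 Preliminaries

Let $\mathcal F$ be a nonempty class of functions from $\mathcal X$ to $[0,1]$. An example is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$. To avoid questions of measurability, we take $\mathcal X$ and $\mathcal Y$ to be countable. The loss is $\ell(f;z)=\varphi(f(x),y)$, where $\varphi$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument. For a distribution $\mathcal D$ and a data set $S=(z_1,\dots,z_n)$, write
$$R[f]=\mathbb E_{z\sim\mathcal D}\,\ell(f;z),\qquad R_S[f]=\frac1n\sum_{i=1}^n\ell(f;z_i).$$

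An algorithm $\mathcal A$ maps $S$ to a random function from $\mathcal X$ to $[0,1]$. It is *proper* if its output always lies in $\mathcal F$. The general learning setting of [19] is the special case of proper learning in which $\mathcal F$ is the class of loss functions and $\varphi(t,y)=t$. Our lower bounds use the *absolute loss* $\varphi(t,y)=|t-y|$ with $\mathcal Y=\{0,1\}$, which is affine in $t\in[0,1]$.

**Definition 2.1 (Uniform stability).** The uniform stability $\epsilon_{\rm stab}$ of $\mathcal A$ is the supremum of
$$\big|\mathbb E_{\mathcal A}\,\ell(\mathcal A(S);z)-\mathbb E_{\mathcal A}\,\ell(\mathcal A(S');z)\big|$$
over all $z$ and all $S,S'$ of size $n$ that differ in one example.

The optimization error and the excess risk of $\mathcal A$ are
$$\epsilon_{\rm opt}=\sup_S\Big(\mathbb E_{\mathcal A}R_S[\mathcal A(S)]-\inf_{f\in\mathcal F}R_S[f]\Big),\qquad \epsilon_{\rm risk}=\sup_{\mathcal D}\Big(\mathbb E_{S\sim\mathcal D^n,\mathcal A}R[\mathcal A(S)]-\inf_{f\in\mathcal F}R[f]\Big).$$

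**Definition 2.2 (Complexity).** The fat-shattering dimension $d(\delta)$ is the supremum of all $d$ for which there are $x_1,\dots,x_d\in\mathcal X$ and $t_1,\dots,t_d\in\mathbb R$ with the following property: for every $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-t_i)\ge\delta$ for all $i$. The Rademacher complexity is
$$\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i),$$
where the signs are independent and uniform.

The two routes to generalization take the following form. The first statement is from [6, 15, 19], and the second follows from symmetrization and contraction [22].

**Theorem 2.3.** *Every algorithm satisfies $\epsilon_{\rm risk}\le\epsilon_{\rm opt}+\epsilon_{\rm stab}$. Every proper algorithm satisfies $\epsilon_{\rm risk}\le\epsilon_{\rm opt}+2\mathfrak R_n$.*

**Definition 2.4 (Stable rate).** Let $s_n(\mathcal F)$ be the infimum of $\max\{\epsilon_{\rm stab},\epsilon_{\rm risk}\}$ over proper algorithms. Let $s_n^{\rm imp}(\mathcal F)$ be the same infimum over all algorithms.

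By Theorem 2.3, the bound $\epsilon_{\rm opt}+\epsilon_{\rm stab}$ is at least $s_n(\mathcal F)$ for every proper algorithm. Our lower bounds use uniform stability only through the next fact.

**Lemma 2.5.** *If $\mathcal D$ and $\mathcal D'$ are at total variation distance $t$, then for every $z$,*
$$\big|\mathbb E_{S\sim\mathcal D^n,\mathcal A}\,\ell(\mathcal A(S);z)-\mathbb E_{S\sim\mathcal D'^n,\mathcal A}\,\ell(\mathcal A(S);z)\big|\le nt\,\epsilon_{\rm stab}.$$

*Proof.* Couple the samples so that they differ in $nt$ positions in expectation, and change these positions one at a time. ∎

Throughout, $C$ and $c$ are positive constants that may change from line to line. Subscripts indicate what they depend on.

## 3 Stable Approximate Minimization of the Empirical Risk

In this section we bound the optimization error that can be achieved at a prescribed level of stability. For $b\in\{1,2\}$ and $M>0$, define
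$$\Phi_b(M)=\sup_{0<\delta\le1}\min\Big\{\delta,\ \frac{\delta^b\,d(\delta)}{M}\Big\}.$$

**Theorem 3.1.** *Let $\gamma\in(0,1]$. In each of the following cases there is an algorithm with $\epsilon_{\rm stab}\le\gamma$ and the stated guarantee.*

**Case 1:** *For every class, a proper algorithm achieves*
$$\epsilon_{\rm opt}\le C\log^4(en)\Big(\Phi_1(\gamma n)+\frac1{\gamma n}\Big).$$

**Case 2:** *For every class, an improper algorithm achieves*
$$\epsilon_{\rm opt}\le C\log^4(en)\Big(\Phi_2(\gamma n)+\frac1{\gamma n}\Big).$$

**Case 3:** *If $q>1$ and $d(\delta)\le K\delta^{-q}$ for all $\delta\in(0,1]$, a proper algorithm achieves*
$$\epsilon_{\rm opt}\le C_{K,q}\,(\gamma n)^{-1/q}.$$

Proofs that are not given in the text can be found in Appendix A.

### 3.1 A Multiscale Algorithm

A *$\delta$-partition* of $\mathcal F$ on a list of points is a partition in which any two functions in the same part differ by at most $\delta$ at each of these points. Let $N(\delta,m)$ be the least $N$ such that every list of at most $m$ points admits a $\delta$-partition with at most $N$ parts. Put $H(\delta,m)=1+\log N(\delta,m)$. Before seeing the data, we fix a smallest $\delta$-partition for every list and every $\delta$, and a representative $f_P\in P$ of every nonempty $P\subseteq\mathcal F$.

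The algorithm has $J$ rounds, with scales $\delta_j=2^{-j}$ and budgets $\tau_j>0$. It maintains a subclass $\mathcal F_j$ and a closed interval $I_j(x)$ for each $x$. Let $(\Pi_jf)(x)$ be the point of $I_j(x)$ nearest to $f(x)$. Initially $\mathcal F_0=\mathcal F$ and $I_0(x)=[0,1]$. Round $j$ proceeds as follows.

1. Draw $m_j=\lfloor\tau_jn/2\rfloor$ indices independently and uniformly from $\{1,\dots,n\}$. Take the $\delta_j$-partition on the corresponding points and restrict it to $\mathcal F_{j-1}$, discarding empty parts.
2. For each part $P$, let $I_P(x)$ be the image of $[f_P(x)-5\delta_j,\ f_P(x)+5\delta_j]$ under projection onto $I_{j-1}(x)$. Let $\Pi_P$ be pointwise projection onto $I_P$, and set
$$U(P)=\inf_{f\in P}R_S[\Pi_Pf].$$
3. Choose $P$ with probability proportional to $\exp(-\beta_jU(P))$, where $\beta_j=\tau_jn/(80\delta_j)$. Set $\mathcal F_j=P$ and $I_j=I_P$.

The proper output is $\hat f=f_{\mathcal F_J}$. The improper output is $\hat g=\Pi_J\hat f$.

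**Proposition 3.2.** *The proper output has $\epsilon_{\rm stab}\le\sum_j\tau_j$, and the improper output has $\epsilon_{\rm stab}\le20\sum_j\delta_j\tau_j$. Both satisfy*
$$\epsilon_{\rm opt}\le10\delta_J+560\sum_{j=1}^J\frac{\delta_j\,H(\delta_j,\tau_jn)}{\tau_jn}.$$

The two stability bounds explain the difference between $\Phi_1$ and $\Phi_2$. A different choice in a late round can change $\hat g$ only slightly, because the intervals are already short. It can change $\hat f$ by a large amount at points outside the sample.

### 3.2 Stable Rates for Proper and Improper Algorithms

Balancing the two terms of Theorem 2.3 gives the following.

**Corollary 3.3.** *Every class satisfies*
$$s_n^{\rm imp}(\mathcal F)\le C\log^4(en)\,\big(\mathfrak R_n+n^{-1/2}\big).$$
*If $d(\delta)\le K\delta^{-q}$, then $s_n(\mathcal F)\le C_K\log^4(en)\,n^{-1/2}$ for $q\le1$, and $s_n(\mathcal F)\le C_{K,q}\,n^{-1/(q+1)}$ for $q>1$.*

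The term $\Phi_2$ is necessary for every class. This follows by adapting the lower bounds for binary classes in [10, 11].

**Proposition 3.4.** *Under the absolute loss, every algorithm with $\epsilon_{\rm stab}\le\gamma$ has $\epsilon_{\rm risk}\ge\frac12\Phi_2(\gamma n)$.*

It remains to decide whether proper algorithms can be forced to pay the larger term $\Phi_1$.

## 4 The Instability of Proper Learning

We construct a class whose domain has two kinds of points. At *names*, the functions take small values and the class is rich. At *probes*, they take values in $\{0,1\}$ and the class has bounded VC dimension. Neither kind makes learning difficult. However, a proper algorithm that fits the names will be forced to be unstable at some probe.

### 4.1 A Class Built from a Graph of Large Girth

Fix an integer $r\ge1$ and an amplitude $a\in(0,1]$, and set $k=2^{12}r$. Let $G=(V,E)$ be a finite connected $3$-regular graph of girth greater than $4r+1$. Such graphs exist [12]. Paths in $G$ have no repeated vertices.

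Given a coloring of $E$ with $k$ colors, call a vertex *good* if every path of $r$ edges starting from it uses more than $r/2$ colors.

**Lemma 4.1.** *There is a coloring for which at least $7/8$ of the vertices are good.*

*Proof.* Color the edges independently and uniformly. If a path of $r$ edges uses at most $r/2$ colors, then at least $r/2$ of its edges repeat an earlier color. This has probability at most $2^r(r/k)^{r/2}=32^{-r}$. There are $3\cdot2^{r-1}$ such paths from each vertex, so a vertex fails to be good with probability at most $\frac32\,16^{-r}<\frac18$. ∎

Fix such a coloring, with color classes $E_1,\dots,E_k$, and fix a vertex $o$. For $v\in V$, let $\Omega_v$ be the family of edge sets $\omega\subseteq E$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. These families are nonempty and disjoint. They have two properties.

- **(P1)** For an edge $e=\{u,u'\}$, the map $\omega\mapsto\omega\triangle\{e\}$ is a bijection from $\Omega_u$ to $\Omega_{u'}$.
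- **(P2)** If $\omega\in\Omega_u$ and $\omega'\in\Omega_v$ with $u\ne v$, then $\omega\triangle\omega'$ contains a path from $u$ to $v$.

For (P2), note that $u$ and $v$ are the only odd-degree vertices of $\omega\triangle\omega'$, so they lie in the same component.

A *name* is a pair $(i,A)$ with $1\le i\le k$ and $A\subseteq E_i$. The $k$ names of $\omega$ are $x_i(\omega)=(i,\omega\cap E_i)$.

A *probe* is a directed edge $(u,u')$. Let $B(u,u')$ be the set of endpoints of the paths of between $1$ and $r$ edges whose first step goes from $u$ to $u'$.

For $v\in V$ and $\omega\in\Omega_v$, define
$$f_\omega(i,A)=a\cdot\mathbf 1\{\omega\cap E_i=A\},\qquad f_\omega(u,u')=\mathbf 1\{v\in B(u,u')\}.$$
We call the set of all these functions an *$(r,a)$-block*.

Now let $h:(0,1]\to\{1,2,\dots\}$ be any nonincreasing function. For each $j\ge0$, take a block with $a=2^{-j}$ and $r=h(a/2)$, using disjoint domains for different $j$. Let $\mathcal X$ be the union of these domains and one more point $x_\varnothing$. Extend every function by zero outside the domain of its block, and let $\mathcal F^h$ be the union of the blocks. When $h(\delta)=\lceil\delta^{-q}\rceil$ with $q>0$, we write $\mathcal F^{(q)}$.

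**Lemma 4.2.** *The class $\mathcal F^h$ has $d(\delta)\le2^{13}h(\delta)$ for all $\delta\in(0,1]$. The class $\mathcal F^{(q)}$ has $\mathfrak R_n\le C_q\,n^{-1/\max\{q,2\}}$.*

### 4.2 Accuracy Forces Instability

We use the absolute loss. Fix one $(r,a)$-block of $\mathcal F^h$ and a number $\rho\in(0,1]$. Let $\mathcal D_\omega$ put mass $\rho/k$ on each example $(x_i(\omega),1)$ and mass $1-\rho$ on $(x_\varnothing,1)$. Adding or removing an edge changes exactly one name, so
$$\mathrm{TV}\big(\mathcal D_\omega,\mathcal D_{\omega\triangle\{e\}}\big)=\rho/k.\tag{1}$$
Given an algorithm, let $g_\omega(x)$ be its expected prediction at $x$ when $S\sim\mathcal D_\omega^n$.

**Lemma 4.3.** *Suppose that a proper algorithm for $\mathcal F^h$ has $\epsilon_{\rm risk}\le2^{-16}a\rho$. Then there are a probe $(u,u')$ and an $\omega\in\Omega_u$ such that, with $e=\{u,u'\}$,*
$$g_{\omega\triangle\{e\}}(u,u')-g_\omega(u,u')\ge\frac16.$$

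*Proof.* Call $f\in\mathcal F^h$ *near* $u$ if $f=f_{\omega'}$ belongs to this block and $\omega'\in\Omega_v$ with $\operatorname{dist}(u,v)<r$. Otherwise call it *far* from $u$. Let $\mathbb E_u$ denote expectation over the output $f$ when $\omega$ is uniform in $\Omega_u$ and $S\sim\mathcal D_\omega^n$. Let $p_u$ be the probability that this output is far from $u$.

We first show that the output is usually near. Under $\mathcal D_\omega$, the minimum risk is $1-a\rho$, attained by $f_\omega$. Let $u$ be good, let $\omega\in\Omega_u$, and let $f$ be far from $u$.

If $f$ lies in another block, its excess risk is $a\rho$. Otherwise $f=f_{\omega'}$, and by (P2) the set $\omega\triangle\omega'$ contains a path of $r$ edges starting at $u$. Since $u$ is good, $\omega$ and $\omega'$ differ in more than $r/2$ of their names. In both cases the excess risk of $f$ is at least $a\rho\,r/(2k)=2^{-13}a\rho$. Markov's inequality gives $p_u\le1/8$ for good $u$, and Lemma 4.1 then gives
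$$\frac1{|V|}\sum_{u\in V}p_u\le\frac14.\tag{2}$$

We next compare the probes that enter a vertex with those that leave it. Define
$$\chi_u(f)=\sum_{u'\sim u}f(u',u)-\sum_{u'\sim u}f(u,u').$$
The second sum is always at most $1$. Indeed, two paths of at most $r$ edges from $u$ to the same vertex, with different first steps, would produce a cycle of length at most $2r$. Thus $\chi_u(f)\ge-1$.

Suppose that $f$ is near $u$, with associated vertex $v$. At least two neighbors $u'$ of $u$ lie off a shortest path from $u$ to $v$. Prepending such a neighbor gives a path of at most $r$ edges, so $v\in B(u',u)$. The first sum is then at least $2$, and $\chi_u(f)\ge1$.

It follows that $\mathbb E_u\chi_u(f)\ge1-2p_u$. Summing over $u$, using (2), and grouping the terms by probe, we obtain
$$\frac{|V|}2\le\sum_{u\in V}\mathbb E_u\chi_u(f)=\sum_{(u,u')}\Big(\mathbb E_{u'}f(u,u')-\mathbb E_uf(u,u')\Big).$$
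There are $3|V|$ probes, so some term on the right is at least $1/6$. By (P1), that term is the average of $g_{\omega\triangle\{e\}}(u,u')-g_\omega(u,u')$ over $\omega\in\Omega_u$. ∎

We can now state our main result. A single class works for all sample sizes and all levels of stability.

**Theorem 4.4.** *Let $h:(0,1]\to\{1,2,\dots\}$ be nonincreasing. The class $\mathcal F^h$ has $d(\delta)\le2^{13}h(\delta)$. Under the absolute loss, for every $n$ and $\gamma>0$, every proper algorithm with $\epsilon_{\rm stab}\le\gamma$ satisfies*
$$\epsilon_{\rm risk}\ge2^{-16}\sup_{0<\delta\le1}\min\Big\{\delta,\ \frac{\delta\,h(\delta)}{\gamma n}\Big\}.$$

*Proof.* The dimension bound is Lemma 4.2. Given $\delta$, take the block with $a/2<\delta\le a$, so that $r\ge h(\delta)$. Set $\rho=\min\{1,r/(\gamma n)\}$. Apply Lemma 2.5 and (1) with the test example $(x,1)$. For every probe $x$ and every pair $\omega,\omega\triangle\{e\}$ as in (P1), this gives
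$$|g_{\omega\triangle\{e\}}(x)-g_\omega(x)|\le\gamma n\rho/k\le2^{-12}.$$
The conclusion of Lemma 4.3 therefore fails. Hence $\epsilon_{\rm risk}>2^{-16}a\rho\ge2^{-16}\min\{\delta,\ \delta h(\delta)/(\gamma n)\}$. ∎

In particular, the term $\Phi_1$ in Theorem 3.1 cannot be improved in general.

**Corollary 4.5.** *For every $q>1$, every empirical risk minimizer over $\mathcal F^{(q)}$ has $\epsilon_{\rm risk}\le C_q\,n^{-1/\max\{q,2\}}$, whereas*
$$2^{-16}\,n^{-1/(q+1)}\le s_n(\mathcal F^{(q)})\le C_q\,n^{-1/(q+1)}.$$

*Proof.* The upper bounds follow from Lemma 4.2, Theorem 2.3 and Corollary 3.3. For the lower bound, let $\gamma=n^{-1/(q+1)}$. Either $\epsilon_{\rm stab}>\gamma$, or Theorem 4.4 with $\delta=\gamma$ gives $\epsilon_{\rm risk}\ge2^{-16}\gamma$. ∎

### 4.3 A Convex Problem with Linear Losses

Convexity does not remove the obstruction. Let $\mathcal W$ be the convex hull of $\mathcal F^{(2)}$. Each loss $w\mapsto|w(x)-y|$ is affine on $\mathcal W$ and $1$-Lipschitz in the supremum norm, and $\mathcal W$ has diameter $1$ in that norm.

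**Corollary 4.6.** *Every empirical risk minimizer over $\mathcal W$ has $\epsilon_{\rm risk}=O(n^{-1/2})$, but $s_n(\mathcal W)=\Theta(n^{-1/3})$. Moreover, every algorithm with outputs in $\mathcal W$ and $\epsilon_{\rm stab}\le\gamma$ has*
$$\epsilon_{\rm risk}\ge2^{-16}\min\{1,(\gamma n)^{-1/2}\}.$$

*Proof.* Taking the convex hull does not change $\mathfrak R_n$ or the minimum risk. An output $w\in\mathcal W$ can be replaced by a random element of $\mathcal F^{(2)}$ with mean $w$. Since the loss is affine, this preserves the expected loss at every example. The claims now follow from Theorem 2.3, Theorem 4.4 and Corollary 4.5. ∎

## 5 The Optimality of Subsampling

Consider any problem with losses in $[0,1]$ that has a proper learner with excess risk $O(m^{-1/q})$ on $m$ examples. Running this learner on $m$ of the $n$ examples, chosen at random, gives $\epsilon_{\rm stab}\le m/n$. The choice $m=\lceil n^{q/(q+1)}\rceil$ yields a stable rate of $O(n^{-1/(q+1)})$. By Corollary 4.5, no general reduction can do better, for any $q\ge2$.

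The same is true for weaker notions of stability. Let $\mathcal A$ be defined on samples of sizes $n$ and $n-1$, and let $S^i$ be $S$ with its $i$th example deleted.

**Definition 5.1 (Moment stability).** For $2\le p<\infty$, let
$$\epsilon_p=\sup_{S,z}\Big(\frac1n\sum_{i=1}^n\big|\mathbb E_{\mathcal A}\,\ell(\mathcal A(S);z)-\mathbb E_{\mathcal A}\,\ell(\mathcal A(S^i);z)\big|^p\Big)^{1/p}.$$

For $p=2$ this is the mean-square stability of [20], applied to the expected loss at each test point.

**Theorem 5.2.** *Let $p\ge2$ and $n\ge2$. If a problem has a proper learner with excess risk at most $Km^{-1/2}$ for every sample size $m$, then it has a proper learner with*
$$\max\{\epsilon_p,\epsilon_{\rm risk}\}\le C_K\,n^{-p/(3p-2)}.$$
*Conversely, every proper algorithm for $\mathcal F^{(2)}$ under the absolute loss has*
$$\max\{\epsilon_p,\epsilon_{\rm risk}\}\ge c\,n^{-p/(3p-2)}.$$

Thus the second moment is the highest one that can always be controlled at the rate $n^{-1/2}$.

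## 6 Conclusion

Uniform stability characterizes which problems are learnable, but it does not always recover their rates, even when the losses are linear and uniform convergence holds. For proper algorithms, a polynomial loss appears as soon as the fat-shattering exponent exceeds $1$. For improper prediction, the loss is at most polylogarithmic. Several questions remain.

**A characterization for each class.** Theorem 4.4 is a worst-case statement for a given fat-shattering bound. Linear functions on the Euclidean ball satisfy the same bound as $\mathcal F^{(2)}$, yet regularization gives them stable rate $O(n^{-1/2})$. Which parameter determines $s_n(\mathcal F)$ for an individual class?

**Smaller and more natural examples.** Each sample size in Corollary 4.6 uses only one finite block, but that block is very large. We do not know whether the separation occurs in dimension polynomial in $n$, or for a model used in practice.

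**Logarithms and running time.** We have not optimized the logarithmic factors in Cases 1 and 2 of Theorem 3.1. Our algorithm is also inefficient. Can its guarantees be achieved with polynomially many calls to an empirical risk minimizer?

## A Omitted Proofs

### A.1 Properties of Partitions

Bounds of the following kind are known [2, 18]. We prove the form we need using the halving argument of [3].

**Lemma A.1.** *Let $m\ge1$ be an integer, $u_i=(3/4)^i$, and $d_i=\min\{d(u_i/4),m\}$. Then*
$$\log N(\delta,m)\le\sum_{i\ge0:\ u_i>\delta}2d_i\log^2(em/d_i),$$
*where terms with $d_i=0$ are zero.*

*Proof.* Fix a set of at most $m$ points. Suppose that at each of them, the values of a subclass $P$ lie in an interval of length $u_i$ with midpoint $t(x)$. It suffices to split $P$ into at most $\exp(2d_i\log^2(em/d_i))$ parts that have this property with length $u_{i+1}$. We then iterate, starting from $P=\mathcal F$.

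For $Q\subseteq P$, let $s(Q)$ count the subsets of the points that $Q$ shatters around $t$ with margin $u_i/4$. The empty set is counted exactly when $Q$ is nonempty. For a point $x$, put
$$Q^\pm=\{f\in Q:\ \pm(f(x)-t(x))\ge u_i/4\}.$$
A set shattered by $Q^+$ or $Q^-$ omits $x$ and is shattered by $Q$. If it is shattered by both, its union with $\{x\}$ is also shattered by $Q$. Hence $s(Q^+)+s(Q^-)\le s(Q)$.

Given $f\in P$, start with $Q=P$ and visit the points in a fixed order. At $x$, let $\sigma$ be the sign minimizing $s(Q^\sigma)$, with a fixed rule for ties. If $f\in Q^\sigma$, record $x$ and replace $Q$ by $Q^\sigma$. Each record at least halves $s(Q)$, and $f$ stays in $Q$. So at most $L=\log_2s(P)$ points are recorded.

The recorded set determines the whole run. It therefore determines, at each point, a sign $\sigma$ and whether $\sigma(f(x)-t(x))\ge u_i/4$. Either answer confines $f(x)$ to an interval of length at most $3u_i/4$. We split $P$ according to the recorded set.

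If $d_i=0$, there is one part. Otherwise $s(P)\le(em/d_i)^{d_i}$, and with $\lambda=d_i/m$ the number of parts is at most
$$\sum_{l\le L}\binom ml\le\lambda^{-L}(1+\lambda)^m\le\exp\big(L\log(m/d_i)+d_i\big)\le\exp\big(2d_i\log^2(em/d_i)\big).\qquad∎$$

The next lemma is a standard double-sampling argument.

**Lemma A.2.** *Let $T$ consist of $m\ge0$ independent points from a finitely supported distribution $\nu$, and let*
$$\eta=\sup\big\{\nu(|f-g|>5\delta):\ f,g\in\mathcal F,\ |f-g|\le\delta\text{ on }T\big\}.$$
*Then $\mathbb E\,\eta\le6H(\delta,2m)/(m+1)$.*

*Proof.* The case $m=0$ is trivial. Otherwise let $T'$ be an independent copy of $T$. Let $Z$ be the largest number of positions of $T'$ at which $|f-g|>5\delta$, over all pairs with $|f-g|\le\delta$ on $T$. By Jensen's inequality, $\mathbb E\,\eta\le\mathbb EZ/m$.

Fix the $2m$ points and a $\delta$-partition on them with at most $N=N(\delta,2m)$ parts. Then swap the $i$th points of $T$ and $T'$ with probability $1/2$, independently for each $i$. This preserves the joint law of $(T,T')$.

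For each pair of parts, let $B$ be the set of positions at which their representatives differ by more than $3\delta$. If $f,g$ come from these parts and $|f-g|\le\delta$ on $T$, then $B$ lies entirely in $T'$. Moreover, $B$ contains every position at which $|f-g|>5\delta$.

A fixed set $B$ lies entirely in $T'$ with probability at most $2^{-|B|}$. Thus $\Pr(Z\ge l)\le N^22^{-l}$, and
$$\mathbb EZ\le2\log_2N+2\le3H(\delta,2m).$$
Finally, $3/m\le6/(m+1)$. ∎

### A.2 Proof of Proposition 3.2

The intervals are nested, and $I_j(x)$ has length at most $10\delta_j$. In particular, $I_{j-1}(x)$ has length at most $20\delta_j$.

**Stability.** Let $S'$ be obtained by replacing $z_i$ with $z_i'$. We couple the two runs using the same sampled indices. Suppose that they agree through round $j-1$. Round $j$ samples the index $i$ with probability at most $m_j/n\le\tau_j/2$. If it does not, both runs have the same parts $P$ and the same intervals $I_P$.

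For any function $g$ with $g(x)\in I_{j-1}(x)$ for all $x$, the difference
$$R_{S'}[g]-R_S[g]=\frac{\ell(g;z_i')-\ell(g;z_i)}n$$
lies in a closed interval of length $40\delta_j/n$ that does not depend on $g$. The changes in all the scores $U(P)$ lie in this same interval. Hence each selection probability in one run is at least $\exp(-40\beta_j\delta_j/n)=e^{-\tau_j/2}$ times its value in the other. The selections can therefore be coupled to differ with probability at most $\tau_j/2$.

Thus the runs first diverge in round $j$ with probability at most $\tau_j$. Summing over $j$ gives the bound for $\hat f$. If they first diverge in round $j$, both improper outputs lie in $I_{j-1}(x)$ for every $x$, so their losses differ by at most $20\delta_j$. This gives the bound for $\hat g$.

**Accuracy.** Let $\eta_j$ be the variable of Lemma A.2 for the points drawn in round $j$, with $\delta=\delta_j$ and with $\nu$ the empirical distribution of the inputs in $S$. Write $H_j=H(\delta_j,\tau_jn)$. Since $2m_j\le\tau_jn\le2(m_j+1)$, we have $\mathbb E\,\eta_j\le12H_j/(\tau_jn)$.

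Let $P$ be a part in round $j$ and let $f\in P$. If $|f(x)-f_P(x)|\le5\delta_j$, then $(\Pi_{j-1}f)(x)$ belongs to $I_P(x)\subseteq I_{j-1}(x)$, and so it equals $(\Pi_Pf)(x)$. At any other point, the two projections differ by at most $20\delta_j$. Therefore
$$\big|R_S[\Pi_Pf]-R_S[\Pi_{j-1}f]\big|\le20\delta_j\eta_j.\tag{3}$$

Set $U_j=\inf_{f\in\mathcal F_j}R_S[\Pi_jf]$, so that $U_0=\inf_{f\in\mathcal F}R_S[f]$. By (3),
$$\min_PU(P)\le U_{j-1}+20\delta_j\eta_j.$$
The expected score under the distribution of Step 3 equals $-\beta_j^{-1}\log\sum_Pe^{-\beta_jU(P)}$ plus $\beta_j^{-1}$ times the entropy of that distribution. It is thus at most $\min_PU(P)+H_j/\beta_j$. Consequently,
$$\mathbb EU_j\le\mathbb EU_{j-1}+(240+80)\frac{\delta_jH_j}{\tau_jn}.$$

The final intervals have length at most $10\delta_J$, so $R_S[\hat g]\le U_J+10\delta_J$. Since $\hat f$ belongs to every selected part, (3) also gives $R_S[\hat f]\le R_S[\hat g]+\sum_j20\delta_j\eta_j$. Taking expectations and adding these bounds proves the claim. ∎

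### A.3 Proof of Theorem 3.1

Write $M=\gamma n$.

**Cases 1 and 2:** Let $b$ be the number of the case, and put $\alpha=\Phi_b(M)+1/M$. If $\alpha\ge1/8$, a constant algorithm suffices. Otherwise let $J\ge1$ be the largest integer with $\delta_J>4\alpha$. Then $1/n\le\delta_J\le8\alpha$, and so $J\le\log_2n$.

Take $\tau_j=\gamma/J$ in Case 1 and $\tau_j=\gamma/(20J\delta_j)$ in Case 2. By Proposition 3.2, $\epsilon_{\rm stab}\le\gamma$ in both cases. Also $\tau_jn\le n^2$.

For $\alpha<\delta\le1$, the definition of $\Phi_b$ gives $d(\delta)\le\alpha M\delta^{-b}$. Every scale $u_i/4$ that occurs when Lemma A.1 is applied at $\delta_j$ exceeds $\alpha$. Summing a geometric series and using $\alpha M\ge1$, we obtain
$$H(\delta_j,\tau_jn)\le C\alpha M\delta_j^{-b}\log^2(en).$$
Each term of the sum in Proposition 3.2 is then at most $C\alpha J\log^2(en)$. Hence $\epsilon_{\rm opt}\le C\alpha\log^4(en)$.

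**Case 3:** We may assume that $M\ge1$. Let $q'=(q+1)/2$ and $\theta=1-q'/q\in(0,1)$. Since $\log^2(et)\le C_\theta t^\theta$ for $t\ge1$, Lemma A.1 gives
$$H(\delta,M)\le1+C_\theta M^\theta\sum_{i:\ u_i>\delta}d(u_i/4)^{1-\theta}\le C_{K,q}\,M^\theta\delta^{-q'}.$$
Choose $J\ge1$ with $\frac12M^{-1/q}\le\delta_J\le M^{-1/q}$. Put $\kappa=(q'-1)/2>0$ and
$$\tau_j=(1-2^{-\kappa})\,\gamma\,(\delta_J/\delta_j)^\kappa.$$
Then $\sum_j\tau_j\le\gamma$. Moreover,
$$\sum_{j=1}^J\frac{\delta_jH(\delta_j,\tau_jn)}{\tau_jn}\le C_{K,q}\,M^{\theta-1}\delta_J^{1-q'}\sum_{j=1}^J(\delta_J/\delta_j)^\kappa\le C_{K,q}\,\delta_J\,(M\delta_J^q)^{\theta-1}\le C_{K,q}\,M^{-1/q}.$$
The result follows from Proposition 3.2. ∎

### A.4 Proof of Corollary 3.3

Suppose that $l=\min\{d(\delta),n\}\ge1$. Form a sample by repeating each of $l$ shattered points $\lfloor n/l\rfloor$ times and filling the remaining positions arbitrarily. Let $Z_i$ be the sum of the Rademacher signs on the repetitions of the $i$th point, and choose $f$ to match the signs of the $Z_i$.

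The levels $t_i$ and the remaining positions contribute zero in expectation. Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{\lfloor n/l\rfloor/2}\ge\frac12\sqrt{n/l}$. Hence $\mathfrak R_n\ge\frac\delta2\sqrt{l/n}$.

It follows that $\delta^2d(\delta)\le4n\mathfrak R_n^2$ whenever $\delta>2\mathfrak R_n$. Thus
$$\Phi_2(\gamma n)\le\max\{2\mathfrak R_n,\ 4\mathfrak R_n^2/\gamma\}.$$
Case 2 of Theorem 3.1 with $\gamma=\min\{1,\mathfrak R_n+n^{-1/2}\}$, together with Theorem 2.3, proves the first claim.

For $q\le1$ we have $\Phi_1(M)\le K/M$, and we use Case 1 with $\gamma=n^{-1/2}$. For $q>1$ we use Case 3 with $\gamma=n^{-1/(q+1)}$. ∎

### A.5 Proof of Proposition 3.4

Let $x_1,\dots,x_d$ be shattered at scale $\delta$ with levels $t_i$, and set $\rho=\min\{1,\delta d/(\gamma n)\}$. For $\sigma\in\{\pm1\}^d$, define $\mathcal D_\sigma$ as follows. With probability $\rho$, draw $i$ uniformly and output $(x_i,(1+\sigma_i)/2)$. Otherwise output $x_1$ with a uniformly random label. The second component contributes the same risk for every predictor.

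Let $g_\sigma$ be the expected output of the algorithm under $\mathcal D_\sigma$. Its excess risk is at least
$$\frac\rho d\sum_{i=1}^d\big(\delta-\sigma_i(g_\sigma(x_i)-t_i)\big).$$
By Lemma 2.5, flipping $\sigma_i$ changes $g_\sigma(x_i)$ by at most $\gamma n\rho/d\le\delta$. So the average of $\sigma_i(g_\sigma(x_i)-t_i)$ over $\sigma$ is at most $\delta/2$. Therefore
$$\epsilon_{\rm risk}\ge\frac{\rho\delta}2=\frac12\min\Big\{\delta,\ \frac{\delta^2d}{\gamma n}\Big\}.$$
Taking the supremum over $\delta$ and over finite $d\le d(\delta)$ completes the proof. ∎

### A.6 Proof of Lemma 4.2

**The probes have VC dimension at most 8.** Suppose that nine probes $(u_i,u_i')$ are shattered. Some function equals $1$ on all of them. So they belong to one block, and some vertex $v_0$ lies in every $B(u_i,u_i')$.

Let $\mathcal T$ be the subgraph induced by the vertices within distance $2r$ of $v_0$. It is a tree, because the girth exceeds $4r+1$. Every path of at most $r$ edges starting at one of the $u_i$ stays in $\mathcal T$. Hence $B(u_i,u_i')$ is the intersection of two subsets of $\mathcal T$: the ball of radius $r$ about $u_i$, and the side of the edge $\{u_i,u_i'\}$ that contains $u_i'$.

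Deleting the nine edges leaves at most ten components, so the sides produce at most ten membership patterns.

We claim that no three of the balls are shattered. Otherwise there are vertices $v_1,v_2,v_3$ such that each $v_j$ lies outside the $j$th ball and inside the other two. Let $w$ be their median in $\mathcal T$, and relabel so that $v_1$ is closest to $w$. Since $w$ lies on the path from $v_2$ to $v_3$, for any vertex $u$ the path from $u$ to at least one of $v_2,v_3$ passes through $w$. Therefore, with distances taken in $\mathcal T$,
$$\operatorname{dist}(u,v_1)\le\operatorname{dist}(u,w)+\operatorname{dist}(w,v_1)\le\max\{\operatorname{dist}(u,v_2),\operatorname{dist}(u,v_3)\}.$$
So any ball containing $v_2$ and $v_3$ also contains $v_1$, which is a contradiction.

By Sauer's lemma, the nine balls produce at most $1+9+36=46$ patterns. Vertices outside $\mathcal T$ and functions from other blocks give only the zero pattern. In total there are at most $10\cdot46+1<2^9$ patterns, so the nine probes are not shattered.

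**Fat-shattering dimension.** All functions are nonnegative, so the levels of a set shattered at scale $\delta$ satisfy $t_i\ge\delta$. Some function is therefore at least $2\delta$ on the whole set. Thus the set lies in one block and contains at most $k$ names. It contains no names unless $a\ge2\delta$, and in that case $k=2^{12}h(a/2)\le2^{12}h(\delta)$. It contains at most eight probes. Hence
$$d(\delta)\le8+2^{12}h(\delta)\le2^{13}h(\delta).$$

**Rademacher complexity.** Write each function of $\mathcal F^{(q)}$ as the sum of its restrictions to the probes and to the names. A binary class of VC dimension $d$ has Rademacher complexity at most $C\sqrt{d/n}$ [22, Section 8.3]. So the probes contribute at most $Cn^{-1/2}$.

For each name $x$, let $\xi(x)$ be the sum of the Rademacher signs at the sample positions equal to $x$. Then $\mathbb E\|\xi\|_2\le\sqrt n$. On the names, a function of amplitude $a$ has Euclidean norm $a\sqrt k\le C_q\,a^{1-q/2}$.

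If $q\le2$, this norm is at most $C_q$, and the Cauchy–Schwarz inequality bounds the contribution of the names by $C_q\,n^{-1/2}$.

If $q>2$, the functions with $a\le n^{-1/q}$ contribute at most $n^{-1/q}$. The others have norm at most $C_q\,n^{1/2-1/q}$, so by the Cauchy–Schwarz inequality they contribute at most $C_q\,n^{-1/q}$. ∎

### A.7 Proof of Theorem 5.2

For a test example $z$, write $L(S)=\mathbb E_{\mathcal A}\,\ell(\mathcal A(S);z)$ and $\Delta_i=L(S)-L(S^i)$.

**Upper bound.** Run the given learner on $m\le n/2$ examples drawn without replacement. Then $|\Delta_i|\le m/n$. For a $[0,1]$-valued statistic averaged over such subsamples, Theorem 6 of [20] gives
$$\frac1n\sum_{i=1}^n\Delta_i^2\le\frac1{4(n-1)}\cdot\frac m{n-m}\le\frac m{n^2}.$$
Hence $\epsilon_p^p\le(m/n)^{p-2}\,m/n^2$, that is, $\epsilon_p\le m^{1-1/p}/n$. The excess risk is at most $Km^{-1/2}$. The choice $m=\lceil n^{2p/(3p-2)}/4\rceil\le n/2$ gives the claim.

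**Lower bound.** Let $\alpha>0$ bound both $\epsilon_p$ and $\epsilon_{\rm risk}$. We may assume that $\alpha\le2^{-16}$. Choose the block of $\mathcal F^{(2)}$ with $2^{16}\alpha\le a<2^{17}\alpha$, so that $k\ge a^{-2}\ge c\alpha^{-2}$.

Lemma 4.3 with $\rho=1$ gives a test example $z$ and distributions $\mathcal D_0=\mathcal D_\omega$ and $\mathcal D_1=\mathcal D_{\omega\triangle\{e\}}$ under which the expectations of $L(S)$ differ by at least $1/6$. These distributions differ only in that mass $1/k$ is moved from an example $\zeta_0$ to an example $\zeta_1$.

Let $\mathcal D_t=(1-t)\mathcal D_0+t\mathcal D_1$ and $\psi(t)=\mathbb E_{S\sim\mathcal D_t^n}L(S)$. For $0<t<1$, differentiating the product measure gives
$$\psi'(t)=\frac1k\sum_{i=1}^n\Big(\mathbb E[\Delta_i\mid z_i=\zeta_1]-\mathbb E[\Delta_i\mid z_i=\zeta_0]\Big).$$
Here we have subtracted $L(S^i)$ in both terms, which is allowed because it is independent of $z_i$.

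The two conditioning events have probabilities $t/k$ and $(1-t)/k$. By Jensen's inequality and the definition of $\epsilon_p$,
$$\frac1n\sum_{i=1}^n\mathbb E\big[|\Delta_i|\ \big|\ z_i=\zeta_1\big]\le\Big(\frac kt\cdot\frac1n\sum_{i=1}^n\mathbb E|\Delta_i|^p\Big)^{1/p}\le\epsilon_p\Big(\frac kt\Big)^{1/p}.$$
The same holds for $\zeta_0$, with $1-t$ in place of $t$. Since $\int_0^1t^{-1/p}\,dt\le2$, we obtain
$$\frac16\le|\psi(1)-\psi(0)|\le4n\,\epsilon_p\,k^{1/p-1}\le Cn\,\alpha^{3-2/p}.$$
Therefore $\alpha\ge c\,n^{-p/(3p-2)}$. ∎
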